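\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheoremstyle{named}{}{}{\itshape}{}{\bfseries}{.}{.5em}{\thmnote{#3}}
\theoremstyle{named}
\newtheorem*{namedtheorem}{Theorem}

\newcommand{\tO}{\tilde{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Extract}{\textsf{Extract}}

\title{A $(d/4+O(\sqrt d))$-Approximation for Matching in Hypergraphs\\ of Fixed Rank $d$ in Constantly Many MPC Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
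We consider maximum weight matching in $d$-uniform hypergraphs with $n$ vertices and $m$ hyperedges in the massively parallel computation (MPC) model. Throughout, $d\ge3$ is a constant and the weights are polynomially bounded positive integers. For unit weights, Hanguir and Stein gave 3-round algorithms with ratio $O(d^2)$ using exponential local computation and ratio $O(d^3)$ using polynomial local computation. They asked whether a ratio below $d$ is possible in polylogarithmically many rounds. We answer this question with the following randomized algorithms.
\begin{itemize}
\item A 3-round $(d/4+O(\sqrt d))$-approximation with $\tO(\sqrt{nm})$ memory per machine and exponential computation in the last round.
\item For every fixed $R\ge3$, an $R$-round algorithm with the same memory, polynomial computation, and ratio $\frac{R^2-1}{R^2-3}\cdot\frac d4+O(\sqrt d)$. For three rounds this is $d/3+O(\sqrt d)$. Five rounds suffice for a ratio below $d$ for every $d\ge3$.
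\item An $O(\log n/\log\log n)$-round algorithm with $\tO(n)$ memory per machine, polynomial computation, and ratio $\min\{d/4+O(\sqrt d),\,(d+1)/2+\epsilon\}$, for any fixed $\epsilon>0$.
\end{itemize}
By known hardness results, the coefficient $1/4$ is optimal for polynomial computation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. All three algorithms use a new sparse subgraph, the \emph{priced HEDCS}, which adds prices for local valid inequalities to the degree conditions of a hyperedge degree constrained subgraph.
\end{abstract}

\section{Introduction}

Matching in graphs has good algorithms in models of massively parallel computation. For instance, a ratio close to $3/2$ can be reached in a constant number of rounds by computing small summaries of the input and combining them on one machine \cite{ABBMS}. Much less is known for hypergraphs. When every hyperedge has $d$ vertices, the greedy algorithm has ratio $d$, and the best ratio attainable in sequential polynomial time was recently shown to be $(1/4+o(1))d$, under standard assumptions \cite{HM,HMWZC}. The parallel problem was introduced by Hanguir and Stein \cite{HS}. Their constant-round algorithms have ratios of order $d^2$ and $d^3$, and they left open whether polylogarithmically many rounds suffice to beat the greedy ratio. In this paper we show that constantly many rounds suffice to reach the sequential threshold.

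Formally, the input is a $d$-\emph{uniform hypergraph} $G=(V,E)$, where $E$ is a set of $m$ subsets of size $d$ of an $n$-element set $V$. We call the members of $E$ edges. Each edge $e$ has a positive integer weight $w_e\le n^{O(1)}$. A \emph{matching} is a set of pairwise disjoint edges. We write $M^*$ for a matching of maximum weight and $\mu$ for its weight. The weighted $d$-Uniform Hypergraph Matching problem ($d$-UHM) asks for such a matching, and a $\rho$-approximation is a matching of weight at least $\mu/\rho$.

In the MPC model there are $k$ machines, each with $s$ words of $O(\log n)$ bits, where $ks=\tO(m)$. The machines know $V=[n]$, $m$ and the bound on the weights, and the edges are initially distributed among them arbitrarily. In a round, every machine computes locally and then sends and receives at most $s$ words. We count rounds as in \cite{HS}, where the final local computation is a round of its own. Thus a 3-round algorithm exchanges messages twice. We assume $m\ge n$, since otherwise the input fits on one of our machines.

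The rank $d\ge3$, the accuracy $\epsilon>0$ and the number of rounds $R$ (where it is a parameter) are constants, and $n$ is large. Bounds on memory, rounds and running time, including the degrees of polynomials, may depend on these constants. In an approximation ratio, $O(\cdot)$ hides only an absolute constant. ``With high probability'' means with probability $1-n^{-C}$ for any fixed $C$.

\section{Our contribution and results}

Our bounds are expressed through the quantity
\[
\rho_d:=\min\Big\{\frac d4+\sqrt{2d}+2,\ \frac{d+1}2\Big\}.
\]
The first result uses the same rounds, memory and type of local computation as the $(3d(d-1)+3+\epsilon)$-approximation of \cite{HS}. Its ratio is $d/4+O(\sqrt d)$, and for small $\epsilon$ it is below $d$ for every $d\ge4$.

\begin{namedtheorem}[Theorem \ref{thm:three} (restated)]
For fixed $d$ and $\epsilon$, a $(\rho_d+1+\epsilon)$-approximation for weighted $d$-UHM can be computed with high probability in 3 MPC rounds with memory $s=\tO(\sqrt{nm})$. The last round takes exponential time.
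\end{namedtheorem}

The second result needs only polynomial time. For $R=3$ it lowers the ratio $d(d-1+1/d)^2$ of \cite{HS} to $\min\{d/3+O(\sqrt d),\,d+1+\epsilon\}$, and it lowers the memory for general hypergraphs from $\tO(n\sqrt{nm})$ to $\tO(\sqrt{nm})$.

\begin{namedtheorem}[Theorem \ref{thm:poly} (restated)]
For fixed $d$, $\epsilon$ and $R\ge3$, weighted $d$-UHM can be approximated with high probability within
\[
\min\Big\{\frac{R^2-1}{R^2-3}\Big(\frac d4+\sqrt{6d}+6\Big),\ \frac{R-1}{R-2}\,\rho_d\Big\}+\epsilon
\]
in $R$ MPC rounds with memory $s=\tO(\sqrt{nm})$ and polynomial local computation.
\end{namedtheorem}

For $R=5$ the ratio is at most $2(d+1)/3+\epsilon$, which answers the question of \cite{HS} for every fixed $d\ge3$. For $R=\lceil d^{1/4}\rceil+2$ it is $d/4+O(\sqrt d)$. The third result trades rounds for memory.

\begin{namedtheorem}[Theorem \ref{thm:small} (restated)]
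For fixed $d$ and $\epsilon$ and any integer $2\le q\le n$, a $(\rho_d+\epsilon)$-approximation for weighted $d$-UHM can be computed with high probability in $O(\log n/\log q)$ MPC rounds with memory $s=\tO(nq)$ and polynomial local computation.
\end{namedtheorem}

For every $\epsilon>0$ and all large $d$, approximating unweighted $d$-UHM within $d/(4+\epsilon)$ is NP-hard under randomized reductions \cite[Theorem 1.5]{HM}. An MPC algorithm with polynomial local computation and polynomially many rounds can be simulated in polynomial time. Hence no such algorithm improves the coefficient $1/4$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Table \ref{tab} compares the results. The assumption that $d$ is constant matters: the factors hidden in our memory bounds grow more than exponentially with $d$, whereas those in \cite{HS} are polynomial in $d$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
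\begin{tabular}{|c|c|c|c|c|}
\hline
Source & Approximation ratio & Rounds & Memory per machine & Computation\\
\hline
\cite{HS} & $3d(d-1)+3+\epsilon$ & 3 & $\tO(\sqrt{nm})$ & Exponential\\
\cite{HS} & $d(d-1+1/d)^2$ & 3 & $\tO(n\sqrt{nm})$ & Polynomial\\
\cite{HS} & $d$ & $O(\log n)$ & $O(dn)$ & Polynomial\\
\hline
Theorem \ref{thm:three} & $d/4+O(\sqrt d)$ & 3 & $\tO(\sqrt{nm})$ & Exponential\\
Theorem \ref{thm:poly} & $d/3+O(\sqrt d)$ & 3 & $\tO(\sqrt{nm})$ & Polynomial\\
Theorem \ref{thm:poly} & $d/4+O(\sqrt d)$ & $\lceil d^{1/4}\rceil+2$ & $\tO(\sqrt{nm})$ & Polynomial\\
Theorem \ref{thm:small} & $d/4+O(\sqrt d)$ & $O(\frac{\log n}{\log\log n})$ & $\tO(n)$ & Polynomial\\
\hline
\end{tabular}
\caption{MPC algorithms for general $d$-uniform hypergraphs, with $d$ fixed. The first three rows are for unit weights.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Our techniques.}
A hyperedge degree constrained subgraph (HEDCS) \cite{HS} is defined by bounds on the sum of the degrees in each edge. Degrees say little about integrality: the lines of a projective plane are spread evenly over the points, yet any two of them meet. We therefore add a \emph{price} to the degree sum. The price is an exponentially weighted average, as in algorithms for packing programs \cite{PST}, of all valid inequalities with a description of constant size. These inequalities hold for every matching of $d$-sets, so a subgraph computed from a sample also prices the edges outside the sample. There are only polynomially many of them, so degree $O(\log n)$ suffices. By the sunflower lemma, they still describe the matching polytope almost exactly around every small vertex set. Chan and Lau \cite{CL} used small kernels in a related way to express clique constraints.

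The resulting subgraph contains a large integral matching. For comparison, the guarantee of \cite{HS} for an HEDCS is about $d-1+1/d$ for fractional matchings and about $(d-1+1/d)^2$ for integral ones.

\begin{namedtheorem}[Corollary \ref{cor:cover} (restated informally)]
For fixed $d$ and $\epsilon$ and suitable parameters, every priced HEDCS of $G$ has maximum degree $O(\log n)$ and contains a $(\rho_d+\epsilon)$-approximation, which can be found in polynomial time.
\end{namedtheorem}

To extract this matching we use two sequential methods. The bound $(d+1)/2$ comes from Berman's local search \cite{Berman}. The coefficient $1/4$ comes from the quadratic potential and the descent through local matchings of Hajiaghayi and Mittal \cite{HM}. We prove both in the form that we need. Our one substantive change to the latter is to charge a conflict by the geometric mean of the two weights. This lets their argument for unit weights handle general weights with the same error term $O(\sqrt d)$.

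The parallel algorithms compute a priced HEDCS of a sample and collect the edges that violate its lower bound. This pattern is familiar from filtering \cite{LMSV} and from Bernstein's random-order streaming algorithm \cite{Bernstein}. Repeating it on a growing pool of edges, as in \cite{Clarkson,BENW}, loses a factor $1+O(1/R)$, which is $2$ for three rounds. We show that the degree vectors of consecutive subgraphs satisfy an inner product inequality. This reduces the loss in the leading term to $1+O(1/R^2)$, which is $4/3$ for three rounds. The weighted sum of squares in that argument is of the kind used to analyze accelerated gradient methods \cite{DT,KF}.

\section{Related Work}

\noindent\textbf{Hypergraph Matching.}
For unit weights, local search gives the ratios $d/2+\epsilon$ \cite{HuS} and $(d+1)/3+\epsilon$ \cite{Cygan,FY}. For general weights, Berman \cite{Berman} obtained $(d+1)/2+\epsilon$, and a sequence of improvements led to about $0.4226d+O(\log d)$ \cite{TZ}. The standard linear program has integrality gap at most $d-1+1/d$ \cite{CL}. The threshold $(1/4+o(1))d$ is due to Hajiaghayi and Mittal \cite{HM} and to Hu, Ma, Wu, Zhang and Chen \cite{HMWZC}. The ratios in \cite{HM} are $d/4+O(\sqrt d)$ for unit weights and $d/4+O(d/\log d)$ for general weights. Both papers round relaxations with constraints on the neighborhoods of edges, and both work with access to the whole input.

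\medskip\noindent\textbf{Matching in parallel computation models.}
Edge degree constrained subgraphs were introduced for dynamic graphs \cite{BS}, brought to the MPC model in \cite{ABBMS}, and extended to hypergraphs in \cite{HS}. Filtering \cite{LMSV}, as adapted in \cite{HS}, computes a maximal matching. With memory $\tO(\sqrt{nm})$ it needs only one sampling step, so for unit weights the ratio $d$ is the right baseline even for three rounds. Dhulipala, Dinitz, {\L}\k{a}cki and Mitrovi\'c \cite{DDLM} reduced the $O(\log n)$ round bound of \cite{HS} almost quadratically for approximate hypergraph matching, also with sublinear memory. In the semi-streaming model, the ratio $(1+\epsilon)d$ is known for general weights \cite{RFPUS}. We know of no earlier MPC algorithm with a ratio below $d$ for $d\ge3$.

\medskip\noindent\textbf{Sampling for linear programs.}
Clarkson \cite{Clarkson} solves linear programs of low dimension by sampling constraints and then either keeping or reweighting the violated ones. Assadi, Karpov and Zhang \cite{AKZ} adapted the reweighting to distributed models, and Assadi \cite{Assadi} used it for approximate matching in graphs. The outer loop in Section \ref{sec:small} is taken from this line of work.

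\section{Priced HEDCSs}\label{sec:priced}

In this section we define priced HEDCSs and show that they exist, that they contain heavy matchings, and that they behave well under sampling.

We first replace each weight $w_e$ by $\lceil n\sqrt{w_e}\rceil^2$. This changes approximation ratios by a factor of at most $(1+1/n)^2$, which is absorbed in $\epsilon$. From now on,
\[
w_e=b_e^2\quad\text{for a positive integer }b_e\le n^{O(1)},\qquad\text{and}\qquad \mu\ge n^2 .
\]
For a function $f$ on edges, an edge set $F$ and a vector $y$, we write $f(F)=\sum_{e\in F}f(e)$ and $f(y)=\sum_e f(e)y_e$. Norms are Euclidean.

The construction has two constant parameters, an integer $u\ge d$ and a rational $\lambda\in(0,1]$. It also has a \emph{budget} $\Gamma>0$. Set
\[
L:=\lceil u/\lambda\rceil+u,\qquad K:=dL\cdot d!\,(dL)^d .
\]

\begin{definition}[Local inequality]
Consider a family of pairs $(T,a)$, where $T\subseteq V$, $1\le|T|\le d$, and the \emph{value} $a$ lies in $\{1,\dots,L\}$. The family is \emph{valid} if every subfamily with pairwise disjoint sets has total value at most $L$. A \emph{local inequality} $c$ is a valid family of at most $K$ pairs. For a $d$-set $e$ we put
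\[
c(e):=\frac1L\max\{a:(T,a)\in c,\ T\subseteq e\},
\]
where the maximum of the empty set is $0$. The set of all local inequalities is denoted by $\cC$.
\end{definition}

Disjoint edges contain disjoint sets $T$, so $c(M)\le1$ for every matching $M$. The set $\cC$ does not depend on $E$. It has size $n^{O(1)}$ and can be enumerated using $O(1)$ words. Let
\[
\alpha:=L\ln\Big(1+\frac{\lambda}{16L}\Big)\in\Big[\frac\lambda{32},\frac\lambda{16}\Big],\qquad
\beta:=\lceil32\lambda^{-2}\rceil\big(d+\lceil\log_2|\cC|\rceil\big)=O(\log n).
\]
For $y\in\RR^E_{\ge0}$ we define the \emph{load} of a vertex and of an edge by
\[
\ell_y(v):=\sum_{e\ni v}b_ey_e,\qquad \ell_y(e):=\sum_{v\in e}\ell_y(v).
\]
We regard $\ell_y$ as a vector in $\RR^V$. The \emph{price} and the \emph{cost} of an edge are
\[
\pi_y(e):=\frac{\sum_{c\in\cC}\exp(\alpha\beta\,c(y))\,c(e)}{\sum_{c\in\cC}\exp(\alpha\beta\,c(y))},\qquad
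\phi_y(e):=\frac{\ell_y(e)}{b_e}+\frac{\Gamma\,\pi_y(e)}{w_e}.
\]
We identify a multiset $H$ of edges with the vector $y$ in which $\beta y_e$ is the multiplicity of $e$, and we write $\ell_H$, $\pi_H$ and $\phi_H$ accordingly. We say that $H$ \emph{covers} an edge $e$ if $\phi_H(e)\ge1$, that is, if
\begin{equation}\label{eq:cover}
w_e\le b_e\,\ell_H(e)+\Gamma\,\pi_H(e).
\end{equation}
A machine that knows $H$ can test this for its own edges without seeing any others.

\begin{definition}[Priced HEDCS]
A \emph{priced HEDCS} of an edge set $F\subseteq E$ with budget $\Gamma$ is a multiset $H$ of edges of $F$ such that:
\begin{itemize}
\item (P1): every edge $e$ of $H$ has $\phi_H(e)\le1+\lambda$;
\item (P2): every edge $e$ of $F$ has $\phi_H(e)\ge1$.
\end{itemize}
\end{definition}

For equal weights and $\Gamma=0$, the quantity $\beta\phi_H(e)$ would be the sum of the degrees in $H$ of the vertices of $e$. Apart from allowing repeated edges, this is the definition of an HEDCS.

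We record three properties of prices. Let $\nu(y):=\max_{c\in\cC}c(y)$. For every matching $M$ and all $y,y'\in\RR^E_{\ge0}$,
\begin{equation}\label{eq:price}
\pi_y(M)\le1,\qquad \pi_y(y')\le\nu(y'),\qquad \pi_y(y)\ge\nu(y)-\lambda .
\end{equation}
The first two hold because $\pi_y$ is an average of local inequalities. For the third, the distribution proportional to $\exp(\alpha\beta c(y))$ has entropy at most $\ln|\cC|$, so
\[
\alpha\beta\,\pi_y(y)\ge\ln\sum_c\exp(\alpha\beta\,c(y))-\ln|\cC|\ge\alpha\beta\,\nu(y)-\alpha\beta\lambda .
\]
If $y$ is the vector of a priced HEDCS, we can multiply (P1) by $w_ey_e$, sum over $e$, and apply the third property. This gives
\begin{equation}\label{eq:energy}
\|\ell_y\|^2+\Gamma\,\nu(y)\le(1+\lambda)\,w(y)+\lambda\Gamma .
\end{equation}

\begin{lemma}\label{lem:exist}
Every $F\subseteq E$ has a priced HEDCS with budget $\Gamma$. If $\Gamma$ is a rational of $O(\log n)$ bits, one can be computed deterministically in polynomial time and $\tO(n)$ additional space. Every priced HEDCS has maximum degree at most $2\beta$, counting multiplicities, and its vector $y$ satisfies $w(y)\le2d\mu$.
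\end{lemma}

\begin{proof}
Suppose that $H$ satisfies (P1), and let $e$ be a lightest edge of $H$ at a vertex $v$. Then $b_e\deg_H(v)/\beta\le\ell_H(v)\le\ell_H(e)\le2b_e$, which is the degree bound. Now choose a matching in $H$ greedily by decreasing weight. Each edge of $H$ meets a chosen edge of at least its own weight, and the edges meeting a given edge have total $y$-value at most $2d$. Hence $w(y)\le2d\mu$.

To construct $H$, start from the empty multiset. If some edge violates (P1), delete one copy of it. Otherwise, if some edge violates (P2), insert one copy of it. Consider the potential
\[
\Psi(y):=\Big(1+\frac\lambda2\Big)w(y)-\frac12\|\ell_y\|^2-\frac{\Gamma}{\alpha\beta}\ln\sum_{c\in\cC}\exp(\alpha\beta\,c(y)),
\qquad
\frac{\partial\Psi}{\partial y_e}=w_e\Big(1+\frac\lambda2-\phi_y(e)\Big).
\]
While $y_e$ moves by at most $1/\beta$, the term $\ell_y(e)/b_e$ moves by at most $d/\beta\le\lambda/32$, and $\pi_y(e)$ changes by a factor between $\exp(-\alpha)$ and $\exp(\alpha)$. Throughout an insertion we therefore have
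\[
\phi_y(e)\le\exp(\alpha)+\lambda/32\le1+\lambda/4,
\]
and throughout a deletion we have
\[
\phi_y(e)\ge\exp(-\alpha)(1+\lambda)-\lambda/32\ge1+3\lambda/4.
\]
So every step raises $\Psi$ by at least $\lambda/(4\beta)$. On the other hand, the logarithm is nondecreasing in $y$ and $\|\ell_y\|^2\ge\sum_ew_ey_e^2$. Thus $\Psi(y)-\Psi(0)\le\sum_{e\in F}w_e(2y_e-y_e^2/2)\le2w(F)$, and the procedure stops after polynomially many steps.

Since deletions take priority, all degrees stay at most $2\beta+1$. The number $\exp(\alpha\beta c(y))$ is then a power of the fixed rational $1+\lambda/(16L)$, with integer exponent $L\beta c(y)\le LK(2\beta+1)=O(\log n)$. So costs can be evaluated exactly, with numbers of $O(\log n)$ bits, by enumerating $\cC$.
\end{proof}

The main theorem of this section says that a priced HEDCS with large loads contains a heavy matching.

\begin{theorem}\label{thm:main}
For all constants $\kappa\ge1$ and $\epsilon\in(0,1/2)$ there are constants $u$ and $\lambda_0>0$ such that the following holds for every fixed rational $\lambda\in(0,\lambda_0]$. There is a deterministic procedure \Extract{} that takes a priced HEDCS $H$ and returns a matching in $H$, in polynomial time and $\tO(n)$ space. If $H$ has budget $\Gamma$ and $\|\ell_H\|^2\ge\Gamma/\kappa$, the matching has weight at least
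\[
\frac{(1-\epsilon)\,\Gamma}{\min\{1+\kappa/4,\ (d+1)/2\}} .
\]
\end{theorem}

The proof uses three lemmas. Call $x\in\RR^F_{\ge0}$ \emph{$u$-locally integral} if, for every set $U$ of at most $u$ vertices, there is a random matching that consists of edges of $F$ meeting $U$ and contains each such edge $e$ with probability $x_e$. By discarding edges at random, any smaller marginals can then be realized too. This is the type of condition imposed by the relaxations in \cite{HM,HMWZC}. The first lemma derives it from local inequalities.

\begin{lemma}\label{lem:local}
If $x\in\RR^F_{\ge0}$ satisfies $(1+\lambda)c(x)\le1$ for all $c\in\cC$, then $x$ is $u$-locally integral.
\end{lemma}

\begin{proof}
Let $|U|\le u$, and let $F_U$ be the set of edges of $F$ that meet $U$. Suppose that the restriction of $x$ to $F_U$ is not a convex combination of matchings. Then there is a function $f$ on $F_U$ with $f(x)>\max_Mf(M)$, where $M$ ranges over the matchings in $F_U$. Replacing $f$ by its positive part does not decrease the left side or change the right side. After scaling, we may assume that $f\ge0$, that $f(x)>1$, and that $f(M)\le1$ for all such $M$.

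Let $L_0=\lceil u/\lambda\rceil$, and take the pairs $(e,\lceil L_0f(e)\rceil)$ for the edges $e\in F_U$ with $f(e)>0$. A matching in $F_U$ has at most $u$ edges, so its total value is at most $L_0+u=L$. Hence this family is valid.

A \emph{sunflower} is a collection of sets whose pairwise intersections all equal one set, its core. As long as the family contains a sunflower of $dL+1$ sets with the same size and the same value $a$, replace these pairs by the single pair $(T,a)$, where $T$ is the core. A valid family has at most $L$ pairwise disjoint sets, so $T\neq\emptyset$. To see that validity is preserved, take a subfamily with pairwise disjoint sets that includes the new pair. Its other members come from the old family, so they occupy at most $dL$ vertices, none of them in $T$. One set of the sunflower avoids all these vertices. Putting that set in place of $T$ gives a disjoint subfamily of the old family with the same total value.

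Each replacement reduces the number of pairs, so the process ends. By the sunflower lemma \cite{ER}, any collection of more than $j!(dL)^j$ sets of size $j$ contains a sunflower of $dL+1$ sets. Thus at most $K$ pairs remain, and they form a local inequality $c$. Each edge with $f(e)>0$ still contains a set with its original value. So $c(e)\ge L_0f(e)/L\ge f(e)/(1+\lambda)$ on $F_U$, and $(1+\lambda)c(x)\ge f(x)>1$. This is a contradiction.
\end{proof}

The other two lemmas round locally integral vectors. They adapt arguments of Hajiaghayi and Mittal \cite{HM} and of Berman \cite{Berman}, respectively, and are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:quad}
Let $\kappa\ge1$ and $\delta\in(0,1]$ be rational constants, and let $J$ be the least integer with $(1+4\delta)^J\ge16$. Let $x\in\RR^F_{>0}$ be $d^J$-locally integral. For $z\in\RR^F_{\ge0}$ put
\[
\Phi(z):=2\sum_eb_ez_e-\sum_{e,f:\ e\cap f\ne\emptyset}z_ez_f-\kappa\sum_e\frac{z_e^2}{x_e},
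\]
where the middle sum is over ordered pairs, including $e=f$. Suppose we are given $x$ and a vector $z^0\ge0$ with $\Phi(z^0)\ge0$, both with rational entries of $O(\log n)$ bits. Then a matching in $F$ of weight at least $\Phi(z^0)/(\frac14+\frac1\kappa+6\delta)$ can be found in polynomial time and $\tO(|F|)$ space.
\end{lemma}

\begin{lemma}\label{lem:berman}
If $x\in\RR^F_{\ge0}$ is $d$-locally integral, then a matching in $F$ of weight at least $2w(x)/(d+1)$ can be found in polynomial time and $\tO(|F|)$ space.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By increasing $\kappa$ slightly and decreasing $\epsilon$, we may assume that both are rational. Let $\delta=\epsilon/48$ and $u=d^J$, with $J$ as in Lemma \ref{lem:quad}. Choose $\lambda_0<1/\kappa$ so small that $\sigma:=(1-\lambda\kappa)/(1+\lambda)$ satisfies $\sigma^2\ge1-\epsilon/2$ for all $\lambda\le\lambda_0$.

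If $H$ is empty, \Extract{} returns the empty matching. Otherwise let $y$ be the vector of $H$, restricted to its support, and write $\ell=\ell_H$, $\nu=\nu(y)$ and $Z=w(y)$. We have $\nu>0$, because $\{(\{v\},L)\}$ is a local inequality for every vertex $v$. By Lemma \ref{lem:local}, the vector $x:=y/((1+\lambda)\nu)$ is $u$-locally integral. Put
\[
z^0_e:=\theta\,b_ey_e,\qquad\text{where}\quad\theta:=\frac{Z}{\|\ell\|^2+\kappa(1+\lambda)\nu Z}.
\]
Since $\|\ell\|^2=\sum_{e,f}|e\cap f|\,b_ey_e\,b_fy_f$, the middle sum in $\Phi(z^0)$ is at most $\theta^2\|\ell\|^2$. Therefore
\[
\Phi(z^0)\ge2\theta Z-\theta^2\big(\|\ell\|^2+\kappa(1+\lambda)\nu Z\big)=\theta Z>0 .
\]
\Extract{} runs the algorithms of Lemmas \ref{lem:quad} and \ref{lem:berman} and returns the heavier matching.

Now assume $\|\ell\|^2\ge\Gamma/\kappa$. Then $\lambda\Gamma\le\lambda\kappa\|\ell\|^2$, and \eqref{eq:energy} gives
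\[
Z\ge\sigma\big(\|\ell\|^2+\Gamma\nu\big).
\]
In particular $Z\ge\sigma\Gamma\nu$ and $Z\ge\sigma\Gamma/\kappa$. Note also that $1+\lambda\le1/\sigma$. It follows that $w(x)=Z/((1+\lambda)\nu)\ge\sigma^2\Gamma$, so Lemma \ref{lem:berman} gives weight at least $2(1-\epsilon)\Gamma/(d+1)$. It also follows that
\[
\frac1{\theta Z}=\frac{\|\ell\|^2}{Z^2}+\frac{\kappa(1+\lambda)\nu}{Z}
\le\frac{\kappa}{\sigma\Gamma}\cdot\frac{\|\ell\|^2+\Gamma\nu}{Z}\le\frac{\kappa}{\sigma^2\Gamma}.
\]
So Lemma \ref{lem:quad} gives weight at least
\[
\frac{\sigma^2\Gamma}{1+\kappa/4+6\delta\kappa}\ge\frac{\sigma^2\Gamma}{(1+24\delta)(1+\kappa/4)}\ge\frac{(1-\epsilon)\Gamma}{1+\kappa/4}.\qedhere
\]
\end{proof}

The loads are large whenever $H$ covers a heavy matching. That matching need not lie in the edge set from which $H$ was computed.

\begin{corollary}\label{cor:cover}
For every $\epsilon\in(0,1/2)$ there are constants $t>1$, $\kappa$, $u$ and $\lambda$ with the following property. If a priced HEDCS $H$ of some $F\subseteq E$ has budget $\Gamma$ and covers all edges of a matching $M\subseteq E$ with $w(M)\ge t\Gamma$, then $\Extract(H)$ has weight at least $(1-\epsilon)^2\,t\Gamma/\rho_d$. In particular, every priced HEDCS of $E$ with budget $\mu/t$ contains a matching of weight at least $(1-\epsilon)^2\mu/\rho_d$.
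\end{corollary}

\begin{proof}
Sum \eqref{eq:cover} over $M$. The Cauchy--Schwarz inequality and \eqref{eq:price} give $w(M)\le\sqrt{d\,w(M)}\,\|\ell_H\|+\Gamma$. Hence
\[
d\,\|\ell_H\|^2\ge\frac{(w(M)-\Gamma)^2}{w(M)}\ge\frac{(t-1)^2}{t}\,\Gamma ,
\]
and Theorem \ref{thm:main} applies as soon as $(t-1)^2/t\ge d/\kappa$. If $\rho_d=(d+1)/2$, take $t=1+\epsilon$ and $\kappa=dt/\epsilon^2$, and note that $(1-\epsilon)t\le1$. Otherwise take $\kappa=\sqrt{2d}$ and $t=2+d/\kappa$. Then $(t-1)^2/t\ge t-2=d/\kappa$ and $t(1+\kappa/4)=d/4+\sqrt{2d}+2=\rho_d$.
\end{proof}

\subsection{Sampling and the choice of budget}

A priced HEDCS has a short description, so one that covers a random sample covers most of the input. Let $\Delta:=\beta n\lceil\log_2(m+1)\rceil+n=O(n\log^2n)$.

\begin{lemma}\label{lem:sample}
Fix a budget and numbers $p_e\ge0$. Let $S$ contain each $e\in E$ independently with probability $\min\{1,p_e\}$. With probability at least $1-\exp(-n)$, every priced HEDCS $H$ of every $F$ with $S\subseteq F\subseteq E$ satisfies
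\[
\sum_{e\in E\text{ not covered by }H}p_e\le\Delta .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:exist}, $H$ is one of the at most $(m+1)^{\beta n}$ multisets of at most $\beta n$ edges of $E$. By (P2), it covers $S$. Fix such a multiset for which the sum exceeds $\Delta$. The probability that $S$ misses all of its uncovered edges is at most $\exp(-\Delta)$. A union bound finishes the proof.
\end{proof}

Our algorithms do not know $\mu$, so they try several budgets in parallel. We may assume that $\epsilon\in(0,1/2)$ is rational. The \emph{candidate budgets} are the integer powers of $1+\epsilon$ between $1$ and $n$ times the bound on the weights. There are $O(\log n)$ of them, each of $O(\log n)$ bits. Since $\mu\ge n^2$, for every constant $\gamma\in(0,1]$ some candidate satisfies
\begin{equation}\label{eq:guess}
(1-\epsilon)\gamma\mu\le\Gamma\le\gamma\mu .
\end{equation}
Below we prove each ratio up to a factor $1+O(\epsilon)$. As $d$ is constant, rescaling $\epsilon$ turns this factor into the additive $\epsilon$ of the statements.

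\section{A 3-round $(d/4+O(\sqrt d))$-approximation}

Algorithm \ref{alg:pool} grows a pool of edges, starting from a uniform sample. We describe it for any number of rounds $R\ge3$, because the next section uses it too.

\begin{algorithm}[ht]
\DontPrintSemicolon
Let $k:=\lceil\sqrt{m/n}\rceil$ and $r:=R-1$.\;
Put each edge into $E_1$ independently with probability $1/k$.\;
\For{$i=1$ \KwTo $r$}{
Compute a priced HEDCS $H_i$ of $E_i$ with budget $\Gamma$, using Lemma \ref{lem:exist}.\;
If $i<r$, let $X_i$ be the set of edges of $G$ not covered by $H_i$, and set $E_{i+1}:=E_i\cup X_i$.\;
}
\Return $E_r$ and $H_1,\dots,H_r$.\;
\caption{\textsf{Sample-and-Cover}$(G,R,\Gamma)$}
\label{alg:pool}
\end{algorithm}

\begin{theorem}\label{thm:three}
For fixed $d$ and $\epsilon$, a $(\rho_d+1+\epsilon)$-approximation for weighted $d$-UHM can be computed with high probability in 3 MPC rounds with memory $s=\tO(\sqrt{nm})$. The last round takes exponential time.
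\end{theorem}

We begin with the implementation.

\begin{lemma}\label{lem:mpc}
With high probability, \textsf{Sample-and-Cover} can be run for all candidate budgets at once in $R$ rounds, on $k$ machines with memory $\tO(\sqrt{nm})$ and polynomial local computation. In round $R$, every machine holds all outputs.
\end{lemma}

\begin{proof}
In round 1, each machine samples its edges and sends the sampled ones to all machines. Independently, it sends each of its edges to a uniformly random machine, called the owner of that edge. A machine starts with $\tO(m/k)$ edges. By the Chernoff bound, it samples $\tO(m/k^2)=\tO(n)$ of them, so it sends $\tO(kn+m/k)$ words, and it receives $\tO(m/k)$ words. Both quantities are $\tO(\sqrt{nm})$.

At the start of round $i+1$, for $1\le i\le r$, all machines know $E_i$. They all compute the same $H_i$, because the procedure is deterministic. If $i<r$, each machine then sends the edges of $X_i$ that it owns to all machines. As $E_1\subseteq E_i$, Lemma \ref{lem:sample} with $p_e=1/k$ gives $|X_i|\le k\Delta$. The set $X_i$ is determined by $G$, $\Gamma$ and $E_1$, so it is independent of the choice of owners. By the Chernoff bound, no machine owns more than $2\Delta$ of its edges. Hence each machine sends and receives $O(k\Delta)=\tO(\sqrt{nm})$ words. Running all candidate budgets multiplies this by $O(\log n)$.
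\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Take the parameters from Corollary \ref{cor:cover} and run \textsf{Sample-and-Cover} with $R=3$. In the last round, one machine finds a maximum weight matching in $E_2$ for each budget, by exhaustive search in linear space, and outputs the best one.

Consider a budget with $(1-\epsilon)\frac{\rho_d}{\rho_d+1}\mu\le t\Gamma\le\frac{\rho_d}{\rho_d+1}\mu$, which exists by \eqref{eq:guess}. If the edges of $M^*$ not covered by $H_1$ weigh at least $\mu/(\rho_d+1)$, we are done, because they lie in $E_2$. Otherwise $H_1$ covers a matching of weight at least $t\Gamma$. By Corollary \ref{cor:cover}, $H_1$ then contains a matching of weight at least $(1-\epsilon)^3\mu/(\rho_d+1)$, and this matching lies in $E_1\subseteq E_2$.
\end{proof}

\section{An $R$-round approximation in polynomial time}

To avoid exhaustive search, we apply \Extract{} to $H_1,\dots,H_r$ for every candidate budget and output the heaviest matching found.

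\begin{theorem}\label{thm:poly}
For fixed $d$, $\epsilon$ and $R\ge3$, weighted $d$-UHM can be approximated with high probability within
\[
\min\Big\{\frac{R^2-1}{R^2-3}\Big(\frac d4+\sqrt{6d}+6\Big),\ \frac{R-1}{R-2}\,\rho_d\Big\}+\epsilon
\]
in $R$ MPC rounds with memory $s=\tO(\sqrt{nm})$ and polynomial local computation.
\end{theorem}

Both bounds start from the following observation.

\begin{claim}\label{cl:once}
Every edge of $G$ is covered by all but at most one of $H_1,\dots,H_r$.
\end{claim}

\begin{proof}
An edge that is not covered by $H_i$ belongs to $E_j$ for all $j>i$. By (P2), it is covered by these $H_j$.
\end{proof}

The second bound of the theorem will follow from this claim by averaging. For the first, we show that the loads of $H_r$ are large even if $H_r$ itself covers little of $M^*$.

\begin{lemma}\label{lem:accel}
If $\Gamma\le\mu$, then
\[
d\,\|\ell_{H_r}\|^2\ge\Big(\frac{R^2-3}{R^2-1}-6rd^2\lambda\Big)\mu-6\Gamma .
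\]
\end{lemma}

The proof uses a quadratic form on $\RR^r$. Recall that $r\ge2$. Let $a_i:=i+1$ for $i<r$, let $a_r:=(r+2)/2$, and let $A_i:=a_1+\dots+a_i$, with $A_0=0$. Then $A_i=i(i+3)/2$ for $i<r$, and
\[
A:=A_r=\frac{r(r+2)}2=\frac{R^2-1}2 .
\]
For $g\in\RR^r$ define
\begin{equation}\label{eq:form}
Q(g):=\sum_{i=1}^ra_ig_i^2+\sum_{i=1}^{r-1}A_i(g_{i+1}-g_i)^2=A\,g_r^2-2\sum_{i=1}^{r-1}A_i\,g_i(g_{i+1}-g_i).
\end{equation}
The second expression follows from $(g_{i+1}-g_i)^2=g_{i+1}^2-g_i^2-2g_i(g_{i+1}-g_i)$ by summation by parts. The first shows that $Q$ is nonnegative and convex. On the constant vector $(b,\dots,b)$ it equals $Ab^2$. The next claim says that one arbitrary coordinate lowers this value by at most $b^2$.

\begin{claim}\label{cl:form}
Let $b\ge0$ and $\xi_1,\dots,\xi_r\ge0$. If $g_i\ge b-\xi_i$ for all but at most one index $i$, then
\[
Q(g)\ge(A-1)b^2-6b\sum_ia_i\xi_i .
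\]
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:form}]
Let $h_i=g_i-b$, so that $Q(g)=Ab^2+2b\sum_ia_ih_i+Q(h)$. Choose $j$ such that $h_i\ge-\xi_i$ for all $i\ne j$. The \emph{neighbors} of $j$ are the indices $j\pm1$ that lie in $\{1,\dots,r\}$. Let $\xi^*$ be the sum of $\xi_i$ over the neighbors, and let $\eta=\max\{0,-h_j-\xi^*\}$.

We have $|h_j|\ge\eta$, and $|h_i-h_j|\ge\eta$ for each neighbor $i$. If $j<r$, this gives
\[
Q(h)\ge(a_j+A_{j-1}+A_j)\eta^2=j(j+3)\eta^2\ge a_j^2\eta^2 .
\]
If $j=r$, it gives $Q(h)\ge(a_r+A_{r-1})\eta^2=A\eta^2\ge a_r^2\eta^2$, because $r\ge2$. Since $h_j\ge-\eta-\xi^*$, in both cases
\[
2ba_jh_j+Q(h)\ge-2ba_j\xi^*-2ba_j\eta+a_j^2\eta^2\ge-2ba_j\xi^*-b^2 .
\]
Consecutive coefficients $a_i$ differ by a factor of at most $2$, so $a_j\xi^*\le2\sum_ia_i\xi_i$. Adding the inequality $2b\sum_{i\ne j}a_ih_i\ge-2b\sum_ia_i\xi_i$ proves the claim.
\end{proof}

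\begin{proof}[Proof of Lemma \ref{lem:accel}]
Write $y^i$, $\ell_i$ and $\pi_i$ for the vector, the loads and the prices of $H_i$. Let $i<r$. The edges of $H_i$ lie in $E_{i+1}$, so $H_{i+1}$ covers them. Multiplying \eqref{eq:cover} by $y^i_e$, summing, and using \eqref{eq:price}, we get
\[
w(y^i)\le\langle\ell_i,\ell_{i+1}\rangle+\Gamma\,\nu(y^i).
\]
We add this to \eqref{eq:energy} for $y^i$. The terms $\Gamma\nu(y^i)$ cancel, and Lemma \ref{lem:exist} gives
\begin{equation}\label{eq:angle}
\langle\ell_i,\ell_{i+1}-\ell_i\rangle\ge-\lambda\big(w(y^i)+\Gamma\big)\ge-3d\lambda\mu .
\end{equation}
For a vertex $v$ let $g(v):=(\ell_1(v),\dots,\ell_r(v))$. By \eqref{eq:angle} and the second expression in \eqref{eq:form},
\begin{equation}\label{eq:upper}
\sum_{v\in V}Q(g(v))\le A\big(\|\ell_r\|^2+6rd\lambda\mu\big).
\end{equation}

Now let $e\in M^*$, and let $g(e):=\sum_{v\in e}g(v)=(\ell_1(e),\dots,\ell_r(e))$. By Claim \ref{cl:once} and \eqref{eq:cover}, we have $\ell_i(e)\ge b_e-\Gamma\pi_i(e)/b_e$ for all but at most one $i$. The convexity of the quadratic form $Q$ and Claim \ref{cl:form} give
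\[
d\sum_{v\in e}Q(g(v))\ge Q(g(e))\ge(A-1)w_e-6\Gamma\sum_ia_i\pi_i(e).
\]
Sum this over $M^*$. The edges are disjoint, $Q$ is nonnegative, and $\pi_i(M^*)\le1$, so
\[
d\sum_{v\in V}Q(g(v))\ge(A-1)\mu-6A\Gamma .
\]
Comparing with \eqref{eq:upper} and dividing by $A$ proves the lemma, as $1-1/A=(R^2-3)/(R^2-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
The bounds on rounds, memory and time follow from Lemma \ref{lem:mpc} and Theorem \ref{thm:main}. We give a choice of parameters for each of the two ratios. The algorithm uses the choice with the better guarantee.

For the first ratio, let $\kappa=\sqrt{2d/3}$ and $\omega=(R^2-3)/(R^2-1)$. Take $u$ and $\lambda_0$ from Theorem \ref{thm:main}, and choose $\lambda\le\lambda_0$ with $6rd^2\lambda\le\epsilon\omega$. Consider a budget that satisfies \eqref{eq:guess} for $\gamma=(1-\epsilon)\omega/(6+d/\kappa)$. By Lemma \ref{lem:accel},
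\[
d\,\|\ell_{H_r}\|^2\ge(1-\epsilon)\omega\mu-6\Gamma\ge d\,\Gamma/\kappa .
\]
By Theorem \ref{thm:main}, $\Extract(H_r)$ has weight at least
\[
\frac{(1-\epsilon)\Gamma}{1+\kappa/4}\ge\frac{(1-\epsilon)^3\,\omega\mu}{(6+d/\kappa)(1+\kappa/4)}=\frac{(1-\epsilon)^3\,\omega\mu}{d/4+\sqrt{6d}+6}.
\]

For the second ratio, take the parameters from Corollary \ref{cor:cover}, and consider a budget that satisfies \eqref{eq:guess} for $\gamma=(1-1/r)/t$. By Claim \ref{cl:once}, some $H_i$ covers edges of $M^*$ of total weight at least $(1-1/r)\mu\ge t\Gamma$. Then $\Extract(H_i)$ has weight at least $(1-\epsilon)^3(1-1/r)\mu/\rho_d$, and $1-1/r=(R-2)/(R-1)$.
\end{proof}

\section{A $(d/4+O(\sqrt d))$-approximation with near-linear memory}\label{sec:small}

With less memory, the uncovered edges no longer fit on one machine. Following \cite{Clarkson,AKZ,Assadi}, Algorithm \ref{alg:mwu} makes them more likely to be sampled in later iterations.

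\begin{algorithm}[ht]
\DontPrintSemicolon
Give every edge importance $I(e):=1$, and let $r:=\lceil2\log_2m/(\epsilon\log_2q)\rceil$.\;
\For{$i=1$ \KwTo $r$}{
Sample each edge independently with probability $\min\{1,p_e\}$, where $p_e:=q\Delta\,I(e)/I(E)$.\;
Compute a priced HEDCS $H_i$ of the sample with budget $\Gamma$.\;
Multiply $I(e)$ by $q$ for every edge $e$ not covered by $H_i$.\;
}
\Return the heaviest of the matchings $\Extract(H_i)$.\;
\caption{\textsf{Reweighted-Sampling}$(G,q,\Gamma)$}
\label{alg:mwu}
\end{algorithm}

\begin{theorem}\label{thm:small}
For fixed $d$ and $\epsilon$ and any integer $2\le q\le n$, a $(\rho_d+\epsilon)$-approximation for weighted $d$-UHM can be computed with high probability in $O(\log n/\log q)$ MPC rounds with memory $s=\tO(nq)$ and polynomial local computation.
\end{theorem}

Taking $q=\lceil\log_2n\rceil$ gives $O(\log n/\log\log n)$ rounds with memory $\tO(n)$. Taking $q=\lceil n^\delta\rceil$ for a fixed $\delta\in(0,1]$ gives constantly many rounds with memory $\tO(n^{1+\delta})$.

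\begin{proof}[Proof of Theorem \ref{thm:small}]
We may assume $q\ge2^{2/\epsilon}$, at the cost of a constant factor in memory. Take the parameters from Corollary \ref{cor:cover}, run \textsf{Reweighted-Sampling} for all candidate budgets in parallel, and output the best result.

We apply Lemma \ref{lem:sample} to each iteration, conditioned on the earlier ones. With high probability, in every iteration of every run the uncovered edges have total importance at most $I(E)/q$. Then $I(E)$ at most doubles per iteration. If an edge is uncovered in $j$ iterations, it follows that $q^j\le2^rm$, so
\[
j\le\frac{r+\log_2m}{\log_2q}\le\epsilon r .
\]
By averaging, in each run some $H_i$ covers edges of $M^*$ of total weight at least $(1-\epsilon)\mu$. For a budget that satisfies \eqref{eq:guess} with $\gamma=(1-\epsilon)/t$, Corollary \ref{cor:cover} shows that $\Extract(H_i)$ has weight at least $(1-\epsilon)^4\mu/\rho_d$.

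Since $m\le n^d$, we have $r=O(\log n/\log q)$. It remains to implement an iteration in $O(1)$ rounds on $k=\lceil m/(nq)\rceil\le n^d$ machines. All importances are at most $2^rm\le2m^2$. The sum $I(E)$ is computed and distributed along a tree of fan-out $n$ and depth at most $d$. With high probability the sample has at most $2q\Delta=\tO(nq)$ edges, so one machine can receive it and compute $H_i$ and $\Extract(H_i)$.

Finally, $H_i$ consists of $\tO(n)$ words and must reach all machines. A machine that knows $H_i$ can inform a group of $j\le n$ others in two rounds. It cuts $H_i$ into $j$ pieces of nearly equal length and sends one piece to each member, and the members then exchange their pieces. Every machine involved communicates $\tO(n)$ words. In this way the number of informed machines grows by a factor of $n$ every two rounds, so $2d$ rounds suffice.
\end{proof}

\section{Conclusion}

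For fixed $d$, constantly many MPC rounds with polynomial local computation suffice to approximate weighted hypergraph matching within $d/4+O(\sqrt d)$, and the leading coefficient is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In exactly three rounds we reach this coefficient only with exponential local computation, and polynomial computation gives $1/3$. We do not know whether this gap is necessary. We also do not know whether unbounded local computation allows a coefficient below $1/4$. For small $d$ and unit weights, the sequential ratio $(d+1)/3+\epsilon$ remains better than ours. Lastly, enumerating all local inequalities makes our algorithms impractical, and it would be useful to find a much smaller family with the same effect.

\begin{thebibliography}{99}
\small
\bibitem{Assadi} S.~Assadi. A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. In \emph{SOSA}, 2024.
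\bibitem{ABBMS} S.~Assadi, M.~Bateni, A.~Bernstein, V.~Mirrokni, and C.~Stein. Coresets meet EDCS: algorithms for matching and vertex cover on massive graphs. In \emph{SODA}, 2019.
\bibitem{AKZ} S.~Assadi, N.~Karpov, and Q.~Zhang. Distributed and streaming linear programming in low dimensions. In \emph{PODS}, 2019.
\bibitem{BENW} R.~Barbosa, A.~Ene, H.~L. Nguyen, and J.~Ward. A new framework for distributed submodular maximization. In \emph{FOCS}, 2016.
\bibitem{Berman} P.~Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. In \emph{SWAT}, 2000.
\bibitem{Bernstein} A.~Bernstein. Improved bounds for matching in random-order streams. In \emph{ICALP}, 2020.
\bibitem{BS} A.~Bernstein and C.~Stein. Fully dynamic matching in bipartite graphs. In \emph{ICALP}, 2015.
\bibitem{CL} Y.~H. Chan and L.~C. Lau. On linear and semidefinite programming relaxations for hypergraph matching. \emph{Mathematical Programming}, 135, 2012.
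\bibitem{Clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.
\bibitem{Cygan} M.~Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. In \emph{FOCS}, 2013.
\bibitem{DDLM} L.~Dhulipala, M.~Dinitz, J.~{\L}\k{a}cki, and S.~Mitrovi\'c. Parallel set cover and hypergraph matching via uniform random sampling. arXiv:2408.13362, 2024.
\bibitem{DT} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Mathematical Programming}, 145, 2014.
\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society}, 35, 1960.
\bibitem{FY} M.~F\"urer and H.~Yu. Approximating the $k$-set packing problem by local improvements. In \emph{ISCO}, 2014.
\bibitem{HM} M.~Hajiaghayi and D.~Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.
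\bibitem{HS} O.~Hanguir and C.~Stein. Distributed algorithms for matching in hypergraphs. In \emph{WAOA}, 2020. arXiv:2009.09605.
\bibitem{HMWZC} M.~Hu, J.~Ma, J.~Wu, A.~Zhang, and Y.~Chen. Almost tight bound for weighted $k$-set packing. arXiv:2612.06893, 2026.
\bibitem{HuS} C.~A.~J. Hurkens and A.~Schrijver. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. \emph{SIAM Journal on Discrete Mathematics}, 2(1), 1989.
\bibitem{KF} D.~Kim and J.~A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Mathematical Programming}, 159, 2016.
\bibitem{LMSV} S.~Lattanzi, B.~Moseley, S.~Suri, and S.~Vassilvitskii. Filtering: a method for solving graph problems in MapReduce. In \emph{SPAA}, 2011.
\bibitem{PST} S.~A. Plotkin, D.~B. Shmoys, and \'E.~Tardos. Fast approximation algorithms for fractional packing and covering problems. \emph{Mathematics of Operations Research}, 20(2), 1995.
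\bibitem{RFPUS} H.~Reinst\"adtler, S.~M. Ferdous, A.~Pothen, B.~U\c{c}ar, and C.~Schulz. Semi-streaming algorithms for hypergraph matching. arXiv:2502.13636, 2025.
\bibitem{TZ} M.~Taziki and R.~Zenklusen. Improved approximation for weighted $k$-set packing via a simple two-phase approach. arXiv:2611.20724, 2026.
\end{thebibliography}

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:quad}}

For unit weights, the potential $\Phi$ and the descent below are those of \cite{HM}.

Write $\Phi(z)=2b^{\mathsf T}z-z^{\mathsf T}Wz$. Here $W$ is the symmetric matrix with $W_{ee}=1+\kappa/x_e$, with $W_{ef}=1$ for distinct edges that meet, and with zeros elsewhere. Let $g:=b-Wz$ and $\gamma:=\frac14+\frac1\kappa+6\delta$.

An edge is \emph{active} if $z_e>0$. For a matching $P$ of active edges, let $N[P]$ be the set of active edges that meet an edge of $P$; it includes $P$. Let $D(P)$ be the decrease in $\Phi$ caused by setting $z$ to zero on $N[P]$. A nonempty $P$ is \emph{cheap} if $D(P)\le\gamma\,w(P)$.

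\begin{claim}\label{cl:cheap}
Suppose that some edge is active and that $|g_e|\le\delta$ for all active edges. Then there is a cheap matching with at most $d^J$ edges.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:cheap}]
Let $B\ge1$ be the largest value of $b_e$ over the active edges. Every active edge satisfies $(Wz)_e=b_e-g_e\le(1+\delta)B$. Since $(Wz)_e=z(N[e])+\kappa z_e/x_e$, this gives
\begin{equation}\label{eq:stat}
z(N[e])\le(1+\delta)B\qquad\text{and}\qquad\theta z_e\le x_e,\quad\text{where }\theta:=\frac{\kappa}{(1+\delta)B}.
\end{equation}
For a nonempty matching $P$ of active edges, put $\tau(P):=w(P)/z(N[P])$. We will show that if $P$ is not cheap, then:
\begin{enumerate}
\item[(a)] $\tau(P)<8B$;
\item[(b)] if also $|P|\le d^{J-1}$ and $\tau(P)\ge B/(1+\delta)$, there is a nonempty matching $S$ of active edges with $|S|\le d|P|$ and $\tau(S)\ge(1+4\delta)\tau(P)$.
\end{enumerate}
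These two facts imply the claim. Let $P_0$ consist of one active edge with $b_e=B$. By \eqref{eq:stat}, $\tau(P_0)\ge B/(1+\delta)\ge B/2$. If no matching of at most $d^J$ edges were cheap, $J$ applications of (b) would give a matching of at most $d^J$ edges with $\tau\ge8B$, contrary to (a).

Suppose then that $P$ is not cheap. Write $N=N[P]$ and $\tau=\tau(P)$, and let $z_N$ agree with $z$ on $N$ and vanish elsewhere. Expanding $\Phi(z-z_N)$ gives $D(P)=2g^{\mathsf T}z_N+z_N^{\mathsf T}Wz_N$. Hence
\begin{align}
\sum_{e\in N}z_e\,z(N[e]\setminus N)=z_N^{\mathsf T}W(z-z_N)
&=b^{\mathsf T}z_N+g^{\mathsf T}z_N-D(P)\notag\\
&<\sum_{e\in N}z_e\,(b_e+\delta-\gamma\tau),\label{eq:cut}
\end{align}
where we used $D(P)>\gamma\,w(P)=\gamma\tau\,z(N)$. The left side is nonnegative, so $\gamma\tau<B+\delta\le2B$. As $\gamma>1/4$, this proves (a).

For (b), note that $P$ occupies at most $d^J$ vertices. By local integrality and \eqref{eq:stat}, there is a random matching $S\subseteq N$ that contains each $e\in N$ with probability $\theta z_e$. It always has at most $d|P|$ edges. Since $z(N[S])\le z(N)+\sum_{e\in S}z(N[e]\setminus N)$, inequality \eqref{eq:cut} gives
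\[
\mathbb E\,z(N[S])<\theta\sum_{e\in N}z_e(b_e-\tau'),\qquad\text{where }\tau':=\gamma\tau-\delta-\frac1\theta .
\]
Using $1\le B\le(1+\delta)\tau$, $\kappa\ge1$ and $\delta\le1$, we get
\[
\delta+\frac1\theta\le\Big(\delta(1+\delta)+\frac{(1+\delta)^2}{\kappa}\Big)\tau\le\Big(\frac1\kappa+5\delta\Big)\tau .
\]
Thus $\tau'\ge(\frac14+\delta)\tau>0$. From $(b_e-2\tau')^2\ge0$ we have $b_e-\tau'\le w_e/(4\tau')$, and therefore
\[
\mathbb E\,z(N[S])<\frac{\mathbb E\,w(S)}{4\tau'} .
\]
Some outcome $S$ satisfies $z(N[S])<w(S)/(4\tau')$. It is nonempty because the inequality is strict, and $\tau(S)>4\tau'\ge(1+4\delta)\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
Let $\zeta:=\delta/\max_eW_{ee}$. Start from $z=z^0$ and repeat the following while some edge is active.
\begin{enumerate}
\item If an active edge has $g_e>\delta$, increase $z_e$ by $\zeta$. Otherwise, if an active edge has $g_e<-\delta$, decrease $z_e$ by $\min\{\zeta,z_e\}$.
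\item If there is no such edge, find a cheap matching $P$ with at most $d^J$ edges by enumeration. Add $P$ to the output and set $z$ to zero on $N[P]$.
\end{enumerate}
Claim \ref{cl:cheap} shows that step 2 is always possible. An inactive edge never becomes active again, so the output $M$ is a matching.

A move of length $\eta\le\zeta$ in step 1 raises $\Phi$ by $2\eta|g_e|-\eta^2W_{ee}\ge\eta\delta$. Step 2 lowers $\Phi$ by at most $\gamma\,w(P)$. At all times $\Phi(z)\le\sum_e(2b_ez_e-z_e^2)\le w(F)$. So there are at most $(1+\gamma)w(F)/(\zeta\delta)=n^{O(1)}$ moves of length $\zeta$. Every other move, and every execution of step 2, makes an edge inactive. Hence the procedure runs in polynomial time, and it stores $O(\log n)$ bits per edge. It ends with $z=0$, so $0=\Phi(0)\ge\Phi(z^0)-\gamma\,w(M)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:berman}}

\begin{proof}
We run Berman's local search \cite{Berman}. Start with $M=\emptyset$. A move inserts a matching $S\subseteq F$ of at most $d$ edges, after removing the edges of $M$ that meet $S$. It is made only if it increases $\sum_{e\in M}w_e^2$. The weights are polynomially bounded integers, so the search ends in polynomial time. The final matching $M$ is maximal in $F$.

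For $f\in F$, let $M_f$ be the set of edges of $M$ that meet $f$, and assign $f$ to a heaviest member of $M_f$. Let $F_a$ be the set of edges assigned to $a\in M$. A matching $S\subseteq F_a$ has at most $d$ edges, so local optimality gives
\[
\sum_{f\in S}w_f^2\le w_a^2+\sum_{f\in S}\ \sum_{e\in M_f\setminus\{a\}}w_e^2\le w_a^2+w_a\sum_{f\in S}\big(w(M_f)-w_a\big).
\]
Using $w_f^2\ge2w_aw_f-w_a^2$ and dividing by $w_a$, we obtain $\sum_{f\in S}(2w_f-w(M_f))\le w_a$.

All edges of $F_a$ meet the $d$ vertices of $a$, so we may take $S$ to be a random matching with marginals $x_f$ on $F_a$. Taking expectations and summing over $a\in M$ gives
\[
2w(x)\le w(M)+\sum_{f\in F}x_f\,w(M_f)=w(M)+\sum_{a\in M}w_a\sum_{f:\ f\cap a\ne\emptyset}x_f\le(d+1)\,w(M).
\]
In the last step, the inner sum is the expected size of a matching whose edges all meet $a$, and is therefore at most $d$.
\end{proof}

\end{document}
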